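# On Variance Estimation of Infinite-Order U-statistics with Kernel Size up to Half the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of a U-statistic with kernel size $k$ can be estimated without bias whenever $k\le n/2$. Xu, Zhu and Shao proved that this estimator is ratio consistent for $k=O(n^{1/2-\epsilon})$ and left the case $k=\beta n$ open. Results for jackknife estimators reach $k=o(n)$ but need the first Hoeffding term to dominate. We remove both restrictions. We give explicit error bounds for every kernel and every $k\le n/2$. They yield relative variance $O(1/n)$ throughout this range under a condition on first and second differences. We then prove a criterion of Lindeberg–Feller type. Suppose that the Efron–Stein sum at half the sample size is comparable to the variance. Then the leave-two-out matrix is negligible in operator norm if and only if no single observation is influential and the estimator is ratio consistent at all larger sample sizes of the same order. The criterion also gives nominal coverage of confidence intervals. Only second moments are needed, and infinitely many Hoeffding orders may contribute. When $k=\beta n$, asymptotic normality cannot replace the criterion.

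## 1. Introduction

Let $X_1,X_2,\dots$ be i.i.d., and let $h$ be a symmetric, square-integrable kernel of size $k$ with mean $\theta$. Write $[n]=\{1,\dots,n\}$, and write $h(S)$ for the value of $h$ on the observations indexed by $S$. The associated U-statistic (Hoeffding, 1948) is
$$U_n=\binom nk^{-1}\sum_{S\subseteq[n],\,|S|=k}h(S).$$
The kernel, its size and the law of the data may all change with $n$. When $h$ is the prediction of a tree, $U_n$ is a subsampled random forest (Mentch and Hooker, 2016), and $k$ is often a fixed fraction of $n$.

A confidence interval needs an estimator whose ratio to $V_n=\mathrm{Var}(U_n)$ tends to one. Most results of this kind rest on the Hájek projection. This is the case for the infinitesimal jackknife (Wager and Athey, 2018; Peng, Mentch and Stefanski, 2021), the ordinary jackknife with $k=o(n)$ (Juergens, 2025) and the half-sample bootstrap (Ritzwoller and Syrgkanis, 2024). The bootstrap theory of Barthel and Jentsch (2026) allows infinitely many Hoeffding orders. It assumes that the normalized projections converge, and for ordinary U-statistics the higher orders then have non-Gaussian limits.

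An exactly unbiased estimator is available for $k\le n/2$ (Wang and Lindsay, 2014). The closest work to ours is Xu, Zhu and Shao (2024), hereafter XZS. Their Theorem 4.4 and Corollary 4.6 show that this estimator has relative variance $O(1/n)$ when $k=O(n^{1/2-\epsilon})$, under assumptions on the covariances of products of kernels. The first Hoeffding term dominates in their setting as well. The regime that motivates the estimator, $k=\beta n$ with no dominant term, is therefore not covered.

This paper makes three contributions. First, we bound the error of the unbiased estimator for all $k\le n/2$ (Theorem 4.1). This recovers the variance bound of XZS without their restriction on $k$. Secondly, we give a condition for ratio consistency and prove a converse showing that it is sharp (Theorem 4.3). Thirdly, we apply the results to ensembles with finitely many randomized trees, and to an ensemble with $k=\beta n$ for which the jackknife is biased by a constant factor.

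The upper bounds use the covariance formula of Chatterjee (2008) and the idea of a second-order Poincaré inequality (Chatterjee, 2009). Within one fixed Wiener chaos, Nourdin, Peccati and Reinert (2009) showed that a small Hessian characterizes asymptotic normality. Our converse has no highest order to start from, and it needs a different argument.

## 2. Variance of U-statistics

Write $(a)_j=a(a-1)\cdots(a-j+1)$. The Hoeffding decomposition $h(S)=\theta+\sum_{\emptyset\ne A\subseteq S}g_{|A|}(X_A)$ has orthogonal terms and gives
$$V_n=\sum_{j=1}^k\frac{(k)_j}{(n)_j}\binom kj \mathrm Eg_j^2. \tag{1}$$
We assume $V_n>0$ and let $w_j$ be the share of $V_n$ contributed by the $j$th term. Leading term dominance means $w_1\to1$. With $\xi_{1,k}^2=\mathrm Eg_1^2$, formula (1) gives
$$k^2\xi_{1,k}^2/n\le V_n\le (k/n)\mathrm{Var}(h). \tag{2}$$

Throughout, $k\le n/2$. Let $Q_d$ be the average of $h(S)h(S')$ over all ordered pairs of size-$k$ subsets of $[n]$ with $|S\cap S'|=d$. The unbiased estimator is
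$$\hat V_n=U_n^2-Q_0 .$$
XZS show that their complete estimator equals this expression.

Two invariances will be used repeatedly. Adding a constant to $h$ does not change $\hat V_n$. For $k\le m\le n/2$, replacing $h$ by the size-$m$ kernel $U_m$ changes neither $U_n$ nor $Q_0$. In $U_m$, $V_m$ and $\hat V_m$, only the number of observations changes: the kernel and the law remain those belonging to $n$.

## 3. Methodology

### 3.1 The Existing Approach and Its Limitation

XZS expand $\mathrm{Var}(\hat V_n)$ in the covariances $\mathrm{Cov}[h(S_1)h(S_2),h(S_3)h(S_4)]$. Their Assumption 3 requires this covariance to depend only on the pattern of overlaps between the two pairs, and not otherwise on $|S_1\cap S_2|$ or $|S_3\cap S_4|$. This requirement is very strong.

**Proposition 3.1.** *If $\mathrm Eh^4<\infty$ and $h$ satisfies Assumption 3 of XZS, then $h(S)=\theta+\sum_{i\in S}g_1(X_i)$ almost surely.*

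XZS also give a relaxed assumption, which retains $k=O(n^{1/2-\epsilon})$ and leading term dominance. We avoid four-way overlaps altogether.

### 3.2 A Gradient View

Let $f$ be a square-integrable function of $X=(X_1,\dots,X_k)$, and let $X'$ and $X''$ be independent copies of $X$. The operator $\Delta_j'$ subtracts from an expression the same expression with $X_j$ replaced by $X_j'$. The operator $\Delta_i''$ is defined likewise. Put
$$G=(\Delta_j'f)_{j\le k},\qquad \mathbf H(f)=(\Delta_i''\Delta_j'f)_{i,j\le k}.$$
The diagonal of $\mathbf H(f)$ consists of the first differences $\Delta_i''f$. Its off-diagonal part, denoted $\mathbf H^\circ(f)$, consists of second differences.

We write $|\cdot|$ for the Euclidean norm of a vector or array, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm. Define
$$J(f)=\tfrac12\mathrm E|G|^2,\qquad \Lambda(f)=\big(\mathrm E\|\mathbf H(f)\|^2\big)^{1/2}.$$
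The quantity $J(f)$ is the sum of Efron and Stein (1981). It counts the variance of the $j$th Hoeffding order $j$ times.

For $A\subseteq[k]$, let $X^A$ be $X$ with the coordinates in $A$ taken from $X'$, and set
$$G_j(A)=f(X^{A\setminus\{j\}})-f(X^{A\cup\{j\}}).$$
Thus $G(\emptyset)=G$. Let $\mathrm{Sym}$ denote the average over all permutations of $X_1,\dots,X_n$.

**Proposition 3.2.** *Take $f=h$, $X'=(X_{k+1},\dots,X_{2k})$ and $A_d=\{d+1,\dots,k\}$. There are deterministic weights $\omega_d\ge0$ with $\sum_d\omega_d=k/n$ such that*
$$\hat V_n=\frac12\sum_{d=0}^k\omega_d\,\mathrm{Sym}\langle G,G(A_d)\rangle .$$

The weights are nonnegative, so no cancellation remains to be tracked.

## 4. Theoretical Results

### 4.1 Assumptions

The error bounds need only finite moments. The criterion uses one further assumption. Put $n_0=\lfloor n/2\rfloor$.

**Assumption 1.** $J(U_{n_0})=O(V_n)$.

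This lets the Efron–Stein sum exceed the variance by any constant factor. It does not bound the number of contributing orders. Appendix C shows that each of the following conditions implies it:

1. $(k/n)J(h)=O(V_n)$.
2. $\limsup k/n<1/2$, and $(k/n)^a\,\mathrm{Var}(h)=O(V_n)$ for some fixed integer $a\ge1$.

Condition 1 allows $k=n/2$. Condition 2 holds under Assumptions 1 and 2 of XZS. It also holds, with $a=2$, under the hypotheses of Juergens (2025, Theorem 3.3).

### 4.2 Main Results

**Theorem 4.1 (Error bounds).** *For every $k\le n/2$ and every square-integrable kernel,*
$$\mathrm E|\hat V_n-V_n|\le 12\,\frac kn\,\Lambda(h)\sqrt{J(h)}. \tag{3}$$
*If $\mathrm Eh^4<\infty$, take $f=h$ and put $\delta=\|\Delta_1'h\|_4$, $\eta=(\mathrm E|G|^4)^{1/4}$ and $\lambda=(\mathrm E\|\mathbf H^\circ(h)\|^4)^{1/4}$. Then*
$$\mathrm{Var}(\hat V_n)\le\frac{k^3}{n^3}\big(2\lambda^2\eta^2+3k\delta^4\big)\le\frac{k^4}{n^3}\,\delta^2\big(2\lambda^2+3\delta^2\big). \tag{4}$$

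Both bounds may also be applied with $(h,k)$ replaced by $(U_m,m)$, for any $k\le m\le n/2$. Combining (2) and (4) gives the following.

**Corollary 4.2.** *If $\delta+\lambda=O(\xi_{1,k})$, then $\mathrm{Var}(\hat V_n)/V_n^2=O(1/n)$ for any sequence $k\le n/2$.*

The rate is attained by the average kernel on Gaussian data. The corollary contains Corollary 4.6 of XZS. Indeed, center the kernel as they do. Proposition 3.1 gives $\lambda=0$. Their Assumption 5 then gives $\mathrm{Var}(g_1^2)=O(\xi_{1,k}^4)$, and hence $\delta=O(\xi_{1,k})$.

To state the criterion, let $U_n^{-i}$ and $U_n^{-i,-j}$ be the U-statistics computed without the indicated observations. The *leave-two-out matrix* $\hat{\mathbf H}_n$ has entries
$$(\hat{\mathbf H}_n)_{ii}=U_n-U_n^{-i},\qquad(\hat{\mathbf H}_n)_{ij}=U_n-U_n^{-i}-U_n^{-j}+U_n^{-i,-j}\quad(i\neq j).$$
It is a function of the data alone. We say that *no observation is influential* if
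$$\max_{i\le n}|U_n-U_n^{-i}|=o_P(\sqrt{V_n}). \tag{5}$$

**Theorem 4.3 (Criterion for ratio consistency).** *Let $k\le n/2$ and let Assumption 1 hold. The following statements are equivalent.*

*(a) $\mathrm E\|\mathbf H(U_n)\|^2=o(V_n)$.*

*(b) $\mathrm E\|\hat{\mathbf H}_n\|^2=o(V_n)$.*

*(c) Condition (5) holds, and $\mathrm E|\hat V_m/V_m-1|\to0$ for every sequence $m$ with $n\le m=O(n)$.*

*(d) Condition (5) holds, and $\hat V_{\lfloor tn\rfloor}/V_{\lfloor tn\rfloor}\xrightarrow{P}1$ for every $t$ in some infinite bounded subset of $[1,\infty)$.*

*When they hold, $(U_n-\theta)/\hat V_n^{1/2}\xrightarrow{d}N(0,1)$.*

Condition (5) plays the role of Feller's negligibility condition. A hypothesis made of conditions on the kernel and an upper bound on $k$, as in XZS, remains true when observations are added. Under Assumption 1 and (5), any such hypothesis that guarantees ratio consistency must therefore imply (b).

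Under leading term dominance, a single sample size suffices.

**Corollary 4.4.** *Suppose that Assumption 1 holds and $w_1\to1$. Then (a) is equivalent to $\hat V_n/V_n\xrightarrow{P}1$. It is also equivalent to the Lindeberg condition*
$$\mathrm E\big[g_1^2\,1\{g_1^2>\varepsilon n\xi_{1,k}^2\}\big]=o(\xi_{1,k}^2)\quad\text{for every }\varepsilon>0 .$$

### 4.3 Proof Roadmap

Theorem 4.1 follows from Proposition 3.2 and a concentration inequality for $\langle G,G(A)\rangle$. Truncating the Hoeffding expansion then gives (a)$\Rightarrow$(c). The main step is (d)$\Rightarrow$(a), which has three stages.

- Analytic continuation in $t$ shows that the sum of squared $r$th differences of the ensemble is concentrated, for each $r$. These sums are related to the iterated jackknives of Bousquet and Houdré (2019).
- Conditionally on a larger sample, a random half-sample turns the ensemble into a polynomial in independent signs. By (5), the signs can be replaced by Gaussian variables, as in Mossel, O'Donnell and Oleszkiewicz (2010).
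- The gradient and the Hessian of this polynomial have nearly constant Euclidean norms. Differentiating these two relations forces the Hessian to have small operator norm. The calculation is a form of the classical Riccati equation for solutions of $|\nabla f|=\text{const}$.

## 5. Application to Random Forests

### 5.1 Finitely Many Randomized Trees

Let $\tilde h$ be a randomized tree with total variance $\tau^2$, and let $h$ be its average over the randomization. The matched sampling scheme of XZS draws $B$ independent groups. Each group consists of $M$ disjoint random subsamples, where $2\le M\le n/k$, and every tree is randomized independently.

Let $U_{n,B,M}$ be the average of all trees. Let $q_b$ be the average product of two distinct trees in group $b$. The Matched Sample Variance Estimator of XZS can be written as $\hat V_{n,B,M}=U_{n,B,M}^2-B^{-1}\sum_bq_b$.

**Proposition 5.1.** *We have*
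$$\mathrm E\big|\hat V_{n,B,M}-\mathrm{Var}(U_{n,B,M})\big|\le \mathrm E|\hat V_n-V_n|+\frac{6\tau^2}{M\sqrt B}.$$
*If Assumption 1 and (a) hold and $\tau^2/(MV_n)=o(\sqrt B)$, then $\hat V_{n,B,M}$ is ratio consistent and $(U_{n,B,M}-\theta)/\hat V_{n,B,M}^{1/2}\xrightarrow{d}N(0,1)$.*

### 5.2 Two Ensembles with Large Subsamples

In both examples $X_i=(x_i,Y_i)$ with $|Y_i|\le1$. The claims are verified in Appendix C.

**Example 1 (Purely random forests).** Suppose that $\mathrm{Var}(Y\mid x)$ is bounded away from zero. The leaf $\mathcal L$ containing the target point is drawn independently of the data and has probability $p\ge1/k$. The tree returns the mean response in the leaf, or zero if the leaf is empty. Let $\varrho p$ be the expected probability of the intersection of two independent leaves. Then, for all $k\le n/2$,
$$\mathrm{Var}(\hat V_n)/V_n^2=O\big(1/(np\varrho^2)\big).$$
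For example, take uniform covariates on $[0,1]^d$ and trees of fixed depth that split random coordinates at midpoints. The right side tends to zero once $np/(\log n)^{2d-2}\to\infty$.

**Example 2 (No leading term).** Let $x_i$ be uniform on a circle of length one. Let $Y_i=\mu(x_i)+e_i$, with centered errors of variance $v>0$ that are independent of the covariates. Let $h$ be the integral of the nearest neighbor fit, which is the one-dimensional analogue of a fully grown tree. If $k/n\to\beta\in(0,1/2]$, then
$$\mathrm{Var}(\hat V_n)/V_n^2=O(n^{-1}\log^4n),\qquad \liminf w_2>0 .$$
The Hájek projection does not dominate, and the jackknife has a relative bias bounded away from zero.

### 5.3 A Discussion on Normality

**Example 3.** Let $X_i\sim N(0,I_3)$ and $k/n\to\beta\in(0,1/2]$. With $s=k^{-1/2}\sum_{i\le k}X_i$, put
$$h=s_1\cos s_3+s_2\sin s_3 .$$
Assumption 1 and (5) hold, and $U_n/\sqrt{V_n}\xrightarrow{d}N(0,1)$. Nevertheless, $\hat V_n$ is not ratio consistent. For proportional subsamples, condition (a) is therefore strictly stronger than asymptotic normality.

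## 6. Discussion

These results give ratio consistency of the unbiased estimator on the whole range where it is defined. They answer the question of XZS about $k=\beta n$ with a rate, a sharp criterion and a counterexample.

Two limitations remain. First, without leading term dominance, our converse uses (5) and infinitely many sample-size ratios. We do not know whether ratio consistency at the single size $n$ already implies (b). Secondly, we have not verified (b) for trees with greedy, response-dependent splits.

# Appendices

## A. Notations and Technical Lemmas

Normalize the Hoeffding components by setting
$$\phi_A=V_n^{-1/2}\frac{(k)_{|A|}}{(n)_{|A|}}\,g_{|A|}(X_A),\qquad F_{j,S}=\sum_{A\subseteq S,\,|A|=j}\phi_A,\qquad F^{S}=\sum_{j=1}^k\frac{(n)_j}{(|S|)_j}F_{j,S}.$$
Terms of order $j>k$ are zero. When $S=[m]$ we write $F_{j,m}$ and $F^{(m)}$. Then $F^{(m)}=(U_m-\theta)/\sqrt{V_n}$ and $\mathrm EF_{j,n}^2=w_j$. The order-$j$ part of $F^{(m)}$ has variance $w_j(n)_j/(m)_j$. Put $F=F^{(n)}$.

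Since $(n)_j/(n_0)_j\ge2^j$, Assumption 1 implies
$$\sum_j j2^jw_j\le C. \tag{6}$$
In particular, $V_m\asymp V_n$ whenever $n\le m=O(n)$.

Let $\mathrm E_B$ integrate out the observations indexed by $B$. Put $D_i=I-\mathrm E_{\{i\}}$ and $D_R=\prod_{i\in R}D_i$. Thus $D_R$ keeps the Hoeffding components whose index set contains $R$. Define
$$\Gamma_r(f)=\sum_{|R|=r}(D_Rf)^2,\qquad \mathbf K(f)=(D_iD_jf)_{i,j},$$
$$\mathcal K(f)=(\mathrm E\|\mathbf K(f)\|^2)^{1/2},\qquad \mathcal M(f)=\mathrm E\max_i|D_if|.$$
Since $\mathbf K(f)=\mathrm E[\mathbf H(f)\mid X]$, we have $\mathcal M\le\mathcal K\le\Lambda$.

The following lemmas are proved in Appendix D.

**Lemma A.1.** *In the notation of Section 3.2, let $Z=\langle G,G(A)\rangle$. For every $f$ and $A$,*
$$\mathrm{Var}(|G|)\le9\Lambda(f)^2,\qquad \mathrm E|Z-\mathrm EZ|\le24\Lambda(f)\sqrt{J(f)}.$$
*If $f=h$ and $\mathrm Eh^4<\infty$, then also $\mathrm{Var}(Z)\le4\lambda^2\eta^2+6k\delta^4$.*

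**Lemma A.2.** *For each $n$, let $b_{n,0},b_{n,1},\dots$ be finitely many elements of a space with seminorm $\mathcal N$. Suppose that $\mathcal N(b_{n,j})\le CL^{-j}$ for fixed $C,L>0$. If $\mathcal N(\sum_jy^jb_{n,j})\to0$ for infinitely many $y$ in a compact subset of $(-L,L)$, then $\mathcal N(b_{n,j})\to0$ for every $j$.*

**Lemma A.3.** *Assume (6), and let $\mathcal N$ be $\mathcal M$, $\mathcal K$ or $\Lambda$. If $\mathcal N(F^{(m)})\to0$ for one sequence $n\le m=O(n)$, then $\mathcal N(F_{j,m'})\to0$ for every fixed $j$ and every $m'=O(n)$. Conversely, if $\mathcal N(F_{j,n})\to0$ for every $j$, then $\mathcal N(F)\to0$.*

**Lemma A.4.** *Assume (6).*

*(i) $\mathrm E|V_n^{-1/2}\hat{\mathbf H}_n-\mathbf K(F)|^2=O(1/n)$.*

*(ii) For fixed $j$, $\mathcal K(F_{j,3n})\to0$ implies $\Lambda(F_{j,n})\to0$.*

For a multilinear polynomial $f(z)=\sum_Rc_R\prod_{i\in R}z_i$ and independent uniform signs $\sigma_i$, put
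$$\Phi_r=\sum_{|R|=r}\Big[\prod_{i\in R}(1+\sigma_i)\Big]\big(\partial_Rf(\sigma)\big)^2,\qquad \partial_R=\prod_{i\in R}\partial_i .$$

**Lemma A.5.** *For all $C,\varepsilon_0>0$ there is $\varepsilon_1>0$ with the following property, in any number of variables. Suppose that, for some constants $\gamma_1,\gamma_2$,*
$$\sum_{R\neq\emptyset}8^{|R|}c_R^2\le C,\qquad\max_i\sum_{R\ni i}8^{|R|}c_R^2\le\varepsilon_1,\qquad \max_{r=1,2}P(|\Phi_r-\gamma_r|>\varepsilon_1)\le\varepsilon_1 .$$
*Then $\|\nabla^2f(0)\|\le\varepsilon_0$.*

## B. Proof of Main Results

We take $\theta=0$ throughout.

### B.1 Proof of Theorem 4.1

Bound (3) follows from Proposition 3.2, the triangle inequality and Lemma A.1.

For (4), note that $\mathrm{Sym}\,Z$ is a U-statistic whose kernel is the symmetrization of $Z$ in its $2k$ arguments. Formula (1) holds for any kernel size up to $n$, so $\mathrm{Var}(\mathrm{Sym}\,Z)\le(2k/n)\mathrm{Var}(Z)$. Minkowski's inequality gives
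$$\mathrm{Var}(\hat V_n)\le\Big(\frac k{2n}\Big)^2\frac{2k}n\big(4\lambda^2\eta^2+6k\delta^4\big).$$
The last inequality in (4) follows from $\eta^2\le k\delta^2$. ∎

### B.2 Proof of Theorem 4.3: Sufficiency and Normality

By Lemmas A.3 and A.4(ii), $\mathcal K(F)\to0$ if and only if $\Lambda(F)\to0$. Lemma A.4(i) then gives (a)$\Leftrightarrow$(b). Clearly (b) implies (5), and (c) implies (d).

**(a)$\Rightarrow$(c).** Regard $\hat V_m$ as a quadratic form in the kernel, so that $\hat V_m/V_n=\hat V_m[F^{(n_0)}]$. It is the difference of two averages of products of kernel values. By Cauchy–Schwarz,
$$\mathrm E\big|\hat V_m[p+q]-\hat V_m[p]\big|\le2\|q\|_2\big(2\|p\|_2+\|q\|_2\big). \tag{7}$$
Split $F^{(n_0)}=p+q$, where $p$ contains the orders at most $d$. Assumption 1 gives $\|p\|_2^2\le J(p)\le C$ and $\|q\|_2^2\le C/d$. Lemma A.3 gives $\Lambda(p)\to0$. By (3) and (7),
$$\limsup_n \mathrm E|\hat V_m-V_m|/V_n\le C'd^{-1/2}.$$
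Let $d\to\infty$ and use $V_m\asymp V_n$.

**Normality.** Use the notation of Section 3.2 for functions of $n$ variables, with a superscript indicating the function. Draw $u$ uniformly from $[0,1]$, and put each index in $A$ independently with probability $1-u$. The covariance formula of Chatterjee (2008) takes the form
$$\mathrm{Cov}(f_1,f_2)=\tfrac12\mathrm E\langle G^{f_1},G^{f_2}(A)\rangle. \tag{8}$$
To check it, fix $A$. Then $\frac12\mathrm EG_j^{f_1}G_j^{f_2}(A)$ is the sum of the covariances of the Hoeffding components indexed by those $R\ni j$ with $(R\setminus\{j\})\cap A=\emptyset$. Each nonempty $R$ therefore receives total weight $|R|\int_0^1u^{|R|-1}du=1$.

Now let $G=G^F$. By (a), (6), (8) and Lemma A.1, $\frac12\langle G,G(A)\rangle\to1$ in $L^1$. Put $\kappa=\min(1,\max_j|G_j|)$. For $s$ in a bounded set,
$$|\Delta_j'e^{\mathrm isF}-\mathrm is\,e^{\mathrm isF}G_j|\le C\kappa|G_j|.$$
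Moreover, $\mathrm E|G(A)|^2=2J(F)\le C$, and by Lemma A.1,
$$\big\|\kappa|G|\big\|_2\le\Lambda(F)\,\mathrm E|G|+3\Lambda(F)\to0 .$$
Apply (8) with $f_1=e^{\mathrm isF}$ and $f_2=F$. The characteristic function $\varphi_n$ of $F$ then satisfies $\varphi_n'(s)=-s\varphi_n(s)+o(1)$, locally uniformly. Hence $F\xrightarrow{d}N(0,1)$, and (c) permits studentization. ∎

### B.3 Proof of Theorem 4.3: Necessity

Assume (d), and let $t_*$ be an upper bound for the values of $t$.

**Step 1: concentration of $\Gamma_r$.** We claim that whenever $N/n\to L>2t_*$,
$$\mathrm E\big|\Gamma_r(F^{(N)})-\mathrm E\Gamma_r(F^{(N)})\big|\to0\quad\text{for every }r\ge1. \tag{9}$$

Fix one of the values $t$, and put $m=\lfloor tn\rfloor$. The term $Q_0$ of $\hat V_m$ is an average of products of two independent copies of $U_{n_0}$. Thus $\|Q_0\|_2\le V_{n_0}=O(V_m)$, and $(1-\hat V_m/V_m)_+$ is bounded in $L^2$. By unbiasedness and (d),
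$$\mathrm E|\hat V_m/V_m-1|=2\,\mathrm E(1-\hat V_m/V_m)_+\to0 .$$

Average $\hat V_m/V_n$ over all size-$m$ subsets of $[N]$. The result is
$$W=\tfrac12\,\mathrm{avg}\,(F^S-F^{S'})^2,$$
where the average runs over disjoint size-$m$ sets $S,S'\subseteq[N]$. Hence $\mathrm E|W-\mathrm EW|\to0$.

Put $y=L/t-1>1$ and
$$\Psi=\sum_{r\ge1}\big(y^r-(-1)^r\big)\Gamma_r(F^{(N)}).$$
We show that $\mathrm E|W-\Psi|\to0$. Both $W$ and $\Psi$ are nonnegative quadratic forms in the $\phi_A$. If only the orders above $d$ are kept, their expectations are at most
$$\sum_{j>d}w_j\qquad\text{and}\qquad\sum_{j>d}\Big(\frac{Ln}{tN}\Big)^jw_j ,$$
respectively. By (6) and Cauchy–Schwarz, it suffices to compare the two forms on the orders at most $d$, for fixed $d$.

Let $T_{a,b,s}$ be the sum of $\phi_A\phi_B$ over $A,B\subseteq[N]$ with $|A|=a$, $|B|=b$ and $|A\cap B|=s$. For $0\le r\le\min(a,b)$,
$$\sum_{s\ge r}\binom srT_{a,b,s}=\sum_{|R|=r}D_RF_{a,N}\,D_RF_{b,N}.$$
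The right side is bounded in $L^1$. The system is triangular, so each $T_{a,b,s}$ is bounded in $L^1$.

The coefficient of $T_{a,b,s}$ in $W$ is
$$\frac{(n)_a(n)_b}{(m)_a(m)_b}\left[\frac{(m)_{a+b-s}}{(N)_{a+b-s}}-1\{s=0\}\frac{(m)_a(m)_b}{(N)_{a+b}}\right].$$
Its coefficient in $\Psi$ is
$$\frac{(n)_a(n)_b}{(N)_a(N)_b}(1+y)^s\,1\{s\ge1\}.$$
Both tend to $L^{-a-b}(L/t)^s1\{s\ge1\}$. This proves $\mathrm E|W-\Psi|\to0$.

Thus $\Psi-\mathrm E\Psi\to0$ in $L^1$ for infinitely many $y\in[1,L-1]$. This expression is a polynomial in $y$. For $r\ge1$, its coefficient of $y^r$ is the centered variable in (9). For large $n$,
$$\sum_{r\ge1}L^r\,\mathrm E\Gamma_r(F^{(N)})\le\sum_j\Big(\frac{(1+L)n}N\Big)^jw_j\le C .$$
This also bounds the constant coefficient in $L^1$. Lemma A.2 now gives (9).

**Step 2: a polynomial with small influences.** Fix an integer $L>\max(2t_*,4)$, and from now on put $N=2Ln$. Define the random multilinear polynomial
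$$f(z)=\sum_{R\subseteq[N]}c_R\prod_{i\in R}z_i,\qquad c_R=D_RF^{(N)}.$$
The order-$j$ part of $F^{(N)}$ contributes at most $9^j(n/N)^jw_j\le0.9^jw_j$ to $\mathrm E\sum_R8^{|R|}c_R^2$. Hence $\sum_R8^{|R|}c_R^2=O_P(1)$.

By (5) and Lemma A.4(i), $\max_i|D_iF|\to0$ in probability. This maximum is bounded in $L^2$, so $\mathcal M(F)\to0$. Lemma A.3 gives $\mathcal M(F_{j,N})\to0$ for every $j$.

Let $\sigma$ be uniform signs independent of the data, and let $S=\{i:\sigma_i=1\}$. Then
$$D_i\mathrm E_{S^c}F_{j,N}=2^{-j}\sum_{A\ni i,\,|A|=j}\phi_A\prod_{l\in A}(1+\sigma_l).$$
This is a polynomial of degree at most $j$ in $\sigma$, and its coefficient at $R\ni i$ is $2^{-j}D_RF_{j,N}$. For such polynomials the $L^2$ norm is at most $3^j$ times the $L^1$ norm, by (12) below and Hölder's inequality. Bound a maximum of expectations over $\sigma$ by the expectation of the maximum, and apply Jensen's inequality to $\mathrm E_{S^c}$. This gives
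$$\mathrm E\max_i\Big(\sum_{R\ni i}(D_RF_{j,N})^2\Big)^{1/2}\le6^j\mathcal M(F_{j,N})\to0 .$$
Sum over $j$ by the triangle inequality. After the weights $8^{|R|}$ and the factors $(n)_j/(N)_j$ are inserted, the $j$th term is at most $0.9^{j/2}$. Dominated convergence yields
$$\max_i\sum_{R\ni i}8^{|R|}c_R^2\xrightarrow{P}0. \tag{10}$$

**Step 3: concentration of $\Phi_r$.** Expanding the definition of $f$ gives
$$f(\sigma)=\sum_j\frac{(n)_j}{(N)_j}\sum_{|A|=j}\phi_A\prod_{l\in A}(1+\sigma_l)=\sum_j\rho_j\frac{(n)_j}{(|S|)_j}F_{j,S},\qquad\rho_j=\frac{2^j(|S|)_j}{(N)_j}.$$
Here we work on the event $\big||S|-Ln\big|\le n^{2/3}$, whose probability tends to one.

Fix $\sigma$ and regard $f(\sigma)$ as a function of the data. Then $D_Rf(\sigma)=\prod_{i\in R}(1+\sigma_i)\,\partial_Rf(\sigma)$. Since $(1+\sigma_i)^2=2(1+\sigma_i)$, it follows that $\Gamma_r(f(\sigma))=2^r\Phi_r$.

Uniformly on the event above, $\rho_j\to1$ for fixed $j$, and $\rho_j^2\le1.5^j$ for all $j$ once $n$ is large. By (6),
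$$\mathrm E\big[\Gamma_r(f(\sigma)-F^S)\mid\sigma\big]\le\sum_j\binom jr(\rho_j-1)^2w_j\to0 .$$
Statement (9) holds for every sequence of sample sizes with limiting ratio $L$. It therefore applies uniformly to $F^S$ on the same event. By Cauchy–Schwarz,
$$\Phi_r-\gamma_r\xrightarrow{P}0,\qquad\gamma_r=2^{-r}\sum_j\binom jrL^{-j}w_j, \tag{11}$$
under the joint law of the data and the signs.

**Step 4: conclusion.** Apply Lemma A.5 conditionally on the data. Its hypotheses hold with probability arbitrarily close to one, by Step 2, (11) and Markov's inequality. Hence $\|\nabla^2f(0)\|\xrightarrow{P}0$.

The matrix $\nabla^2f(0)$ is the off-diagonal part of $\mathbf K(F^{(N)})$, and the diagonal part is small by (10). Also,
$$\|\mathbf K(F^{(N)})\|^2\le\Gamma_1(F^{(N)})+2\Gamma_2(F^{(N)}).$$
The right side is uniformly integrable, by (9) with limiting ratio $2L$. Thus $\mathcal K(F^{(N)})\to0$. Lemmas A.3 and A.4(ii) give $\Lambda(F)\to0$, which is (a). ∎

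### B.4 Proof of Corollary 4.4

By (6) and $w_1\to1$, we have $\Lambda(F-F_{1,n})\le\sum_{j\ge2}2j\sqrt{w_j}\to0$; see the proof of Lemma A.3 for the termwise bound. The matrix $\mathbf H(F_{1,n})$ is diagonal, so $\Lambda(F_{1,n})^2\le4\,\mathrm E\max_i\phi_{\{i\}}^2$. The Lindeberg condition makes this tend to zero. It therefore implies (a), which implies ratio consistency.

Conversely, suppose that $\hat V_n/V_n\xrightarrow{P}1$. Apply (7) with $p$ the linear part of $F^{(n_0)}$. Assumption 1 and $w_1\to1$ give $\|q\|_2\to0$. Since $\hat V_n[p]$ is $n$ times the sample variance of the $\phi_{\{i\}}$, we obtain $\sum_i\phi_{\{i\}}^2\xrightarrow{P}1$.

For row-wise i.i.d. $y_i\ge0$ with $n\mathrm Ey_1\to1$, the convergence $\sum_{i\le n}y_i\xrightarrow{P}1$ is equivalent to $n\mathrm E[y_11\{y_1>\varepsilon\}]\to0$ for all $\varepsilon>0$ (Gnedenko and Kolmogorov, 1954, §28). This is the Lindeberg condition. ∎

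## C. Proof of the Remaining Results

### C.1 Results in the Methodology Section

**Proof of Proposition 3.1.** Let $k\ge2$, and let the two pairs of sets share exactly two observations. The first, $x$, lies only in $S_1$ and $S_3$. The second, $y$, lies only in $S_2$ and $S_4$. Put $\psi_d=\mathrm E[h(S_1)h(S_2)\mid x,y]$ when $|S_1\cap S_2|=d$. If the within-pair overlaps are $d_1$ and $d_2$, the covariance in question is $\mathrm{Cov}(\psi_{d_1},\psi_{d_2})$.

By assumption this covariance is the same for all $d_1,d_2\in\{0,k-1\}$. Hence $\mathrm{Var}(\psi_{k-1}-\psi_0)=0$. With $W=(X_2,\dots,X_k)$, this says that $\mathrm{Cov}_W(h(x,W),h(y,W))$ is almost everywhere constant. Centering in $x$ and in $y$ gives
$$\mathrm E_W[\bar h(x,W)\bar h(y,W)]=0,\qquad\bar h=h-\mathrm E[h\mid X_1]-\mathrm E[h\mid W]+\theta .$$
The Hilbert–Schmidt operator $T$ with kernel $\bar h$ thus satisfies $TT^*=0$, so $\bar h=0$. But $\bar h$ is the sum of all Hoeffding components that involve $X_1$ and at least one other observation. Hence $g_j=0$ for $j\ge2$. ∎

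**Proof of Proposition 3.2.** Expanding the products and counting overlaps gives
$$\tfrac12\mathrm{Sym}\langle G,G(A_d)\rangle=d(Q_d-Q_{d-1})+(k-d)(Q_{d+1}-Q_d),$$
where terms with a zero coefficient are omitted.

Let $I$ and $I^*$ be the sizes of the intersections of $[k]$ with uniform subsets of $[n]$ of sizes $k$ and $k+1$. Set $\omega_d=P(I^*>d)/(k+1)$. Then $\sum_d\omega_d=\mathrm EI^*/(k+1)=k/n$. Deleting a random element of the larger subset shows that
$$P(I\ge d)=P(I^*>d)+\frac{k+1-d}{k+1}P(I^*=d)=d\omega_d+(k-d+1)\omega_{d-1}.$$
The asserted expression therefore equals
$$\sum_{d=1}^kP(I\ge d)(Q_d-Q_{d-1})=\sum_{d=0}^kP(I=d)Q_d-Q_0=U_n^2-Q_0 .\qquad∎$$

### C.2 Sufficient Conditions for Assumption 1

We have $J(U_{n_0})=\sum_jj\frac{(k)_j}{(n_0)_j}\binom kj\mathrm Eg_j^2$. This is at most $(k/n_0)J(h)$, which settles Condition 1.

Under Condition 2, the orders $j<a$ contribute $O(V_n)$. For $j\ge a$ we have $j(k/n_0)^j\le C(k/n)^a$, so the remaining orders contribute $O((k/n)^a\mathrm{Var}(h))$. ∎

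### C.3 Results on Random Forests

**Proof of Proposition 5.1.** Take $\theta=0$ and put $e=U_{n,B,M}-U_n$. Given the data, the groups are i.i.d., $e$ has mean zero, and $q_b$ has mean $Q_0$. Unconditionally, the trees within one group are independent. Hence
$$\mathrm Ee^2\le\frac{\tau^2}{MB},\qquad \mathrm E\Big(B^{-1}\sum_bq_b-Q_0\Big)^2\le\frac{2\tau^4}{BM(M-1)}\le\frac{4\tau^4}{BM^2}.$$
Also $V_n\le\tau^2/M$ and $\mathrm{Var}(U_{n,B,M})=V_n+\mathrm Ee^2$. The bound follows from $U_{n,B,M}^2-U_n^2=2U_ne+e^2$ and Cauchy–Schwarz. Under the stated conditions $\mathrm Ee^2=o(V_n)$, so the remaining claims follow from Theorem 4.3. ∎

**Example 1.** Fix the leaf and put $\ell=kp\ge1$. Let $N$ count the points of $X$ in the leaf, and let $N^*$ count those of $X$, $X'$ and $X''$ together. A difference vanishes unless each of its indices has a point in the leaf.

The map $(s,u)\mapsto s/u$ has first and second derivatives of orders $u^{-1}$ and $u^{-2}$ on $|s|\le u$. Bounded values of $N$ are covered by $|Y_i|\le1$. Therefore
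$$|G|^2+\|\mathbf H^\circ\|\le\frac{CN^*}{(N+1)^2},\qquad\sum_jG_j^4\le\frac{CN^*}{(N+1)^4}.$$
Binomial moments satisfy $\mathrm E(N^*)^a\le C_a\ell^a$ and $\mathrm E(N+1)^{-a}\le C_a\ell^{-a}$. Hence $\eta^2+\lambda=O(1/\ell)$ and $k\delta^4=O(\ell^{-3})$. By Minkowski's inequality these bounds survive averaging over the leaf. Then (4) gives $\mathrm{Var}(\hat V_n)=O((np)^{-3})$.

Next write $U_n=\sum_iW_iY_i$, with weights depending only on the covariates. Then
$$\mathrm E[W_1\mid x_1]=\frac{1-(1-p)^k}{np}\,P(x_1\in\mathcal L\mid x_1).$$
Conditioning on the covariates and using Jensen's inequality gives $V_n\ge cn\,\mathrm EW_1^2\ge c'\varrho/(np)$.

For midpoint trees of depth $D=\log_2(1/p)$, the leaf is determined by the number of splits in each coordinate. There are at most $(D+1)^{d-1}$ possible leaves, so $\varrho\ge(D+1)^{1-d}$. ∎

**Example 2.** Here $h=\sum_iY_i\ell_i$, where $\ell_i$ is the length of the $i$th Voronoi cell. The weights of the responses in $U_n$ sum to one, so $V_n\ge v/n$. Replacing an observation changes the fit only on its old and new cells. Hence $\delta=O(1/k)$ and $V_n\le(k/n)J(h)=O(1/n)$.

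Put $s=10k^{-1}\log k$. A union bound and a binomial tail bound show that two properties hold with probability $1-O(k^{-9})$. All gaps between $x_1,\dots,x_k$ are at most $s$, and every arc of length $8s$ contains $O(\log k)$ of the $3k$ points.

On this event, every location is within $2s$ of some $x_l$ with $l\neq i,j$. Thus $\mathbf H^\circ_{ij}=O(s)$, and this entry vanishes unless $\{x_i,x_i''\}$ is within $4s$ of $\{x_j,x_j'\}$. The absolute row and column sums are therefore $O(k^{-1}\log^2k)$. Off the event, $\|\mathbf H^\circ\|\le4k$. It follows that $\lambda=O(k^{-1}\log^2k)$, and (4) gives the rate.

The component $g_2$ is the orthogonal sum of a function of $(x_1,x_2)$ and $(e_1+e_2)\kappa(x_2-x_1)$, where, for $t\in[0,1]$,
$$\kappa(t)=\mathrm E[\ell_1\mid x_2-x_1=t]-\frac1k=\frac{2-t^{k-1}-(1-t)^{k-1}}{2(k-1)}-\frac1k .$$
Since $\int_0^1\kappa^2\sim1/(4k^3)$, formula (1) gives $w_2V_n\ge(1+o(1))\beta v/(4n)$. Finally, the jackknife has expectation $(n-1)(V_{n-1}-V_n)\ge V_n\sum_jjw_j\ge(1+w_2)V_n$. ∎

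**Example 3.** More generally, let $X_i$ have mean $(a/\sqrt n,0,0)$ with $a\in\{0,1\}$. Put $b=k/n$ and $Z=n^{-1/2}\sum_{i\le n}X_i$. Given $Z$, the vector $s$ is $N(\sqrt bZ,(1-b)I_3)$. Hence
$$\mathrm E[U_n\mid Z]=\sqrt b\,e^{(b-1)/2}\big(Z_1\cos(\sqrt bZ_3)+Z_2\sin(\sqrt bZ_3)\big).$$

Let $r(\rho)$ be the covariance of the kernel values at two jointly Gaussian copies of $s$ with correlation $\rho$. The Hermite expansion shows that $r$ is Lipschitz on $[0,1]$, with constant $\mathrm E|\nabla_sh|^2=O(1)$. The displayed variable has variance $r(b)$, while $V_n=\mathrm Er(I/k)$, with $I$ as in Appendix C.1. Since $I/k-b\to0$ in $L^1$, we get $U_n-\mathrm E[U_n\mid Z]\to0$ in $L^2$. Thus
$$V_n\to\beta e^{\beta-1}\big(1+a^2\,\mathrm{Var}\cos(\sqrt\beta Z_3)\big).$$

For $a=0$, conditioning on $Z_3$ shows that $\mathrm E[U_n\mid Z]$ is exactly normal. Moreover, $\delta=O(k^{-1/2})$. This gives $J(h)=O(1)$, and hence Assumption 1. It also gives $\mathrm E\max_i|D_iU_n|^4\le n\delta^4\to0$, and hence (5) by Lemma A.4(i).

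Suppose that $\hat V_n$ were ratio consistent for $a=0$. The two laws are contiguous, so $\hat V_n\xrightarrow{P}\beta e^{\beta-1}$ also for $a=1$. Under that law $\hat V_n$ is bounded in $L^2$, so its mean has the same limit. This contradicts unbiasedness. ∎

## D. Proof of Technical Lemmas

### D.1 Proof of Lemma A.1

Regard $G$ as a function of the $2k$ independent variables $(X,X')$. A superscript $(l)$ indicates that the $l$th of them is resampled. Let $\mathcal J$ be the $2k\times k$ matrix with rows $G-G^{(l)}$.

The upper block of $\mathcal J$ is $\mathbf H(f)$. The lower block is diagonal, with entries $\Delta_i'f-\Delta_i'''f$ for a further copy $X'''$. Both $\max_i|\Delta'_if|$ and $\max_i|\Delta'''_if|$ have the law of $\max_i|\mathbf H_{ii}(f)|$. Hence $\mathrm E\|\mathcal J\|^2\le9\Lambda(f)^2$.

Exchanging $X_i$ with $X_i'$ for $i\in A$ exchanges $G$ and $G(A)$, up to the same coordinate signs. So the analogous matrix $\mathcal J_A$ for $G(A)$ obeys the same bound.

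For a vector-valued function $W$, convexity gives $|W|-|W^{(l)}|\le\langle W/|W|,W-W^{(l)}\rangle$, with $0/0=0$. The Efron–Stein inequality $\mathrm{Var}(Y)\le\sum_l\mathrm E(Y-Y^{(l)})_+^2$ therefore yields
$$\mathrm{Var}(|G|)\le9\Lambda(f)^2,\qquad\mathrm{Var}(Y_\pm)\le36\Lambda(f)^2\quad\text{for }Y_\pm=|G\pm G(A)|.$$
Since $\|Y_\pm\|_2\le2\sqrt{2J(f)}$, comparison with an independent copy gives
$$\mathrm E|Y_\pm^2-\mathrm EY_\pm^2|\le\sqrt{2\mathrm{Var}(Y_\pm)}\cdot2\|Y_\pm\|_2\le48\Lambda(f)\sqrt{J(f)}.$$
The $L^1$ bound follows from $Z=(Y_+^2-Y_-^2)/4$.

For the variance bound, write
$$Z-Z^{(l)}=\langle G-G^{(l)},G(A)\rangle+\langle G^{(l)},G(A)-G(A)^{(l)}\rangle .$$
Exchanging the $l$th variable with its copy shows that the last term has the same second moment when $G^{(l)}$ is replaced by $G$. By Efron–Stein and the symmetry above,
$$\mathrm{Var}(Z)\le \mathrm E|\mathcal JG(A)|^2+\mathrm E|\mathcal J_AG|^2=2\,\mathrm E|\mathcal JG(A)|^2.$$
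Finally,
$$|\mathcal JG(A)|^2\le2\|\mathbf H^\circ\|^2|G(A)|^2+\sum_i\big[2(\Delta_i''h)^2+(\Delta_i'h-\Delta_i'''h)^2\big]G_i(A)^2 .$$
Each of $\Delta_i''h$, $\Delta_i'h-\Delta_i'''h$ and $G_i(A)$ has $L^4$ norm $\delta$. The expectation of the right side is thus at most $2\lambda^2\eta^2+3k\delta^4$. ∎

### D.2 Proof of Lemma A.2

Fix $j_0$. By Hahn–Banach, choose linear functionals $u_n$ with $|u_n|\le\mathcal N$ and $u_n(b_{n,j_0})=\mathcal N(b_{n,j_0})$. Every subsequence has a further subsequence along which $u_n(b_{n,j})\to\beta_j$ for all $j$. The series $\sum_j\beta_jy^j$ is analytic for $|y|<L$. By dominated convergence it vanishes on a set with an accumulation point in that disc. Hence $\beta_{j_0}=0$. ∎

### D.3 Proof of Lemma A.3

Each choice of $\mathcal N$ is a seminorm that is invariant under relabeling. Each satisfies $\mathcal N(\mathrm E_Bf)\le\mathcal N(f)$, by Jensen's inequality. For $\Lambda$, integrate out $(X_i,X_i',X_i'')_{i\in B}$ to see this.

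If $f$ has pure order $j$, then $\mathrm E|\mathbf H(f)|^2=(2j+4j(j-1))\mathrm Ef^2$. Hence $\mathcal N(f)\le2j\|f\|_2$. Together with (6) and dominated convergence, this proves the converse assertion.

For the first assertion, put each index in $B$ independently with probability $1-y$, and average $\mathrm E_BF^{(m)}$ over $B$. This gives
$$\mathcal N\Big(\sum_jy^j\frac{(n)_j}{(m)_j}F_{j,m}\Big)\le\mathcal N(F^{(m)})\to0\qquad(0\le y\le1).$$
The coefficients have seminorm at most $2j\sqrt{w_j}\le C$. Lemma A.2 gives $\mathcal N(F_{j,m})\to0$.

For $m'\le m$, the variable $F_{j,m'}$ is a conditional expectation of $F_{j,m}$. For $m'>m$, it equals $(m')_j/(m)_j=O(1)$ times the average of $F_{j,S}$ over the size-$m$ sets $S\subseteq[m']$. Both cases follow. ∎

### D.4 Proof of Lemma A.4

(i) For $j\le k\le n/2$ and $n\ge4$, put $\alpha=n/(n-j)$ and $\alpha'=(n)_2/(n-j)_2$. On the order-$j$ component, the entries of $\hat{\mathbf H}_n$ act as the operators
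$$I-\alpha\mathrm E_{\{a\}}=D_a+(1-\alpha)\mathrm E_{\{a\}},$$
$$I-\alpha\mathrm E_{\{a\}}-\alpha\mathrm E_{\{b\}}+\alpha'\mathrm E_{\{a,b\}}=\alpha'D_aD_b+(\alpha-\alpha')(D_a+D_b)+(1-2\alpha+\alpha')I .$$
Here $\alpha-1$ and $\alpha'-\alpha$ are $O(j/n)$, and $1-2\alpha+\alpha'=j(j+1)/(n-j)_2$. Sum the squared entries, using $\mathrm E\Gamma_r(F_{j,n})=\binom jrw_j$. The total error is $O(n^{-1}\sum_jj^3w_j)=O(1/n)$.

(ii) Put $\Pi(z)=\sum_{A\subseteq[3n],|A|=j}\phi_A\prod_{a\in A}z_a$. Let $z^y$ have its first $n$ coordinates equal to $1$ and the others equal to $y\in[0,1]$.

In $\mathbf K(F_{j,3n})$, integrate out each of the last $2n$ observations independently with probability $1-y$, and average. By multilinearity, the resulting matrix has off-diagonal entries $z^y_az^y_b\,\partial_a\partial_b\Pi(z^y)$ and diagonal entries $z^y_a\,\partial_a\Pi(z^y)$. Its operator norm tends to zero in $L^2$ for each $y$. The matrix is a polynomial in $y$ of degree at most $j$, so the same holds for each coefficient.

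Taking a block or the diagonal does not increase the operator norm, and removing the diagonal at most doubles it. In each of the nine $n\times n$ blocks, extract the lowest possible power of $y$, treating the main diagonal separately. We obtain
$$\|\nabla^2\Pi(z^0)\|+\max_a|\partial_a\Pi(z^0)|\to0\quad\text{in }L^2 .$$

Identify $X_i'=X_{n+i}$ and $X_i''=X_{2n+i}$. For $i\ne l$,
$$\Delta_i''\Delta_l'F_{j,n}=(\partial_i-\partial_{2n+i})(\partial_l-\partial_{n+l})\Pi(z^0)+e_{il}.$$
The error $e_{il}$ consists of terms $\pm\phi_A$ for which $A$ contains $\{i,2n+i\}$ or $\{l,n+l\}$. There are $O(n^{j-3})$ such terms. They are orthogonal, and each has second moment $O(n^{-j})$. Thus $\mathrm Ee_{il}^2=O(n^{-3})$.

Likewise $\Delta_i''F_{j,n}=(\partial_i-\partial_{2n+i})\Pi(z^0)+e_{ii}$, with $\mathrm Ee_{ii}^2=O(n^{-2})$. The whole error matrix therefore has expected squared Euclidean norm $O(1/n)$. The main off-diagonal term is a signed sum of four blocks of $\nabla^2\Pi(z^0)$, with the diagonal removed. Hence $\Lambda(F_{j,n})\to0$. ∎

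### D.5 Proof of Lemma A.5

It suffices to take a sequence of polynomials satisfying the hypotheses with $\varepsilon_1\to0$, and to show that $\|\nabla^2f(0)\|\to0$.

We use hypercontractivity (O'Donnell, 2014, Chapters 9 and 11). Let $z$ have independent coordinates, each a uniform sign or a standard Gaussian. For $\nu\ge2$,
$$\Big\|\sum_Ra_R\prod_{i\in R}z_i\Big\|_\nu^2\le\sum_R(\nu-1)^{|R|}|a_R|^2. \tag{12}$$
By Minkowski's inequality this extends to vector coefficients, with the Euclidean norm inside the $L^\nu$ norm. Consequently, for each fixed $r\ge1$,
$$\sup\mathrm E|\nabla^rf(z)|^6\le C_r,\qquad\sum_i\sup\mathrm E|\partial_i\nabla^{r-1}f(z)|^4\le C_r\varepsilon_1, \tag{13}$$
where the suprema run over all such laws of $z$. For the second bound, (12) shows that the left side is at most $\sum_i(\sum_{R\ni i}|R|^{r}3^{|R|}c_R^2)^2$. One factor in each square is $O(\varepsilon_1)$, and the other factors have a bounded sum.

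**Step 1: removing the sign factors.** For $r=1,2$ we have
$$r\,\Phi_r=|\nabla^rf(\sigma)|^2+\sum_i\sigma_iu_i,$$
where $u_i=(\partial_if)^2$ if $r=1$, and $u_i=\sum_l(2+\sigma_l)(\partial_i\partial_lf)^2$ if $r=2$. In both cases $u_i$ does not depend on $\sigma_i$, and $|u_i|\le3|\partial_i\nabla^{r-1}f|^2$.

Suppose first that $f$ has degree at most $d$. Then $u_i$ has Fourier degree at most $2d$, and by (13),
$$\mathrm E\Big(\sum_i\sigma_iu_i\Big)^2=\sum_R\Big(\sum_{i\in R}\hat u_i(R\setminus\{i\})\Big)^2\le(2d+1)\sum_i\mathrm Eu_i^2\to0 .$$
In general, replace $f$ by its truncation $f_d$ at degree $d$. This changes $\sum_i\sigma_iu_i$ by at most $3|\nabla^r(f-f_d)|\,|\nabla^r(f+f_d)|$. The expectation of this bound tends to zero as $d\to\infty$, uniformly along the sequence.

Hence $|\nabla^rf(\sigma)|^2-r\gamma_r\to0$ in probability. By the first bound in (13), $\mathrm{Var}(|\nabla^rf(\sigma)|^2)\to0$ for $r=1,2$.

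**Step 2: Gaussian replacement.** Replace the signs by independent standard Gaussians $Z_i$, one at a time. The array $Y=\nabla^rf$ is affine in each coordinate, and the first three moments of $\sigma_i$ and $Z_i$ agree. The $i$th replacement therefore leaves $\mathrm E|Y|^2$ unchanged and changes $\mathrm E|Y|^4$ by $2\,\mathrm E|\partial_iY|^4$. By (13) the total change tends to zero. Thus the functions
$$p=\tfrac12|\nabla f|^2,\qquad q=\tfrac12|\nabla^2f|^2$$
satisfy $\mathrm{Var}\,p(Z)\to0$ and $\mathrm{Var}\,q(Z)\to0$.

**Step 3: the derivatives of $p$ and $q$ are small.** By Leibniz's rule and (13), $\mathrm E|\nabla^lp(Z)|^2$ is bounded for every fixed $l$. Let $p_j$ be the Hermite component of $p$ of degree $j$. For $d>l\ge1$,
$$\mathrm E|\nabla^lp(Z)|^2=\sum_j(j)_l\,\mathrm Ep_j^2\le(d)_l\,\mathrm{Var}\,p(Z)+\frac{\mathrm E|\nabla^{l+1}p(Z)|^2}{d-l}.$$
Take the limit along the sequence and then let $d\to\infty$. This shows that $|\nabla^lp(Z)|\to0$ in $L^2$. The same argument applies to $q$.

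**Step 4: an identity for the Hessian.** Write $a=\nabla f$ and $\mathsf H=\nabla^2f$, and put
$$\mathsf M=\sum_la_l\,\partial_l\mathsf H,\qquad\mathsf N=\sum_{l,l'}a_la_{l'}\,\partial_l\partial_{l'}\mathsf H .$$
Direct differentiation gives
$$\nabla p=\mathsf Ha,\qquad\nabla^2p=\mathsf H^2+\mathsf M,\qquad a^{\top}(\nabla^2q)\,a=|\mathsf M|^2+\langle\mathsf H,\mathsf N\rangle,$$
$$\langle\nabla^3p,\mathsf H\otimes a\rangle=\langle\mathsf H,\mathsf N\rangle+\langle\nabla p,\nabla q\rangle+2\langle\mathsf H^2,\mathsf M\rangle .$$
Eliminating $\mathsf M$ and $\mathsf N$ yields
$$3\,\mathrm{tr}(\mathsf H^4)=a^\top(\nabla^2q)\,a-\langle\nabla^3p,\mathsf H\otimes a\rangle+\langle\nabla p,\nabla q\rangle+4\langle\nabla^2p,\mathsf H^2\rangle-|\nabla^2p|^2 .$$

Evaluate this identity at $Z$. The norms $|a|$ and $|\mathsf H|$ are bounded in probability, and every term on the right contains a derivative of $p$ or $q$. By Step 3, $\|\mathsf H(Z)\|^4\le\mathrm{tr}(\mathsf H(Z)^4)\to0$ in probability. By (13), $\mathrm E\|\mathsf H(Z)\|\to0$. Finally, multilinearity gives $\nabla^2f(0)=\mathrm E\,\mathsf H(Z)$, and Jensen's inequality completes the proof. ∎
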